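\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ut}{\mathsf{U}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\LDC}{\Lambda_{\mathsf{DC}}}
\newcommand{\QDC}{\mathsf{Q}_{\mathsf{DC}}}
\newcommand{\QAD}{\mathsf{Q}_{\mathsf{AD}}}
\newcommand{\nh}{\mathbf{n}_h}
\newcommand{\na}{\mathbf{n}_a}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Auditing the Error: Learning in the Game of Coding Without a Model of the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) accepts two reports when they are close enough, although one of them comes from an adversary. The DC never sees the true value, so it never sees its own error. Existing learning algorithms deduce the error from the acceptance rate, which is valid when the same rational adversary responds in every round. We ask whether the DC can measure its error without a model of the adversary.

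We show that it can. For every bounded, symmetric, compactly supported density of the honest noise, some function of the difference of the reports is an exactly unbiased estimate of the accepted squared error, whatever the adversary does within a range $B$. Its standard deviation is $O(B\ln^3B)$, and order $B$ is necessary. The proof rests on a Bernstein-type inequality for one factor of a product of entire functions. With no limit on the range, $n$ rounds determine the error to within $O(n^{-1/4})$, which is optimal. For zooming dimension $d_z\le1$, we deduce that the minimax regret exponent is $(d_z+1)/(d_z+2)$ for bounded range and $(d_z+3)/(d_z+4)$ for unbounded range. The first exponent was known to be achievable against a single rational adversary, and it now covers any population of them. With acceptance feedback alone, two types of adversary already force linear regret.
\end{abstract}

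\section{Introduction}

Error correction against a worst-case adversary needs an honest majority~\cite{ECT}. The game of coding~\cite{GoC} replaces this requirement by an incentive. An adversary that is paid only for accepted reports will limit the damage it does, so a data collector (DC) can obtain useful estimates even when half of the nodes are dishonest. The framework now covers many nodes, vector-valued data, and input-dependent attacks~\cite{Sybil,Vector,Dep}.

In the basic model, an honest node and an adversarial node each report a noisy copy of a value $\mathbf u$. The DC announces a threshold $\eta$ and accepts if the two reports differ by at most $\eta$ times the honest noise level. Its utility depends on the probability of acceptance and on the mean squared error of the accepted estimates.

When the adversary's utility is unknown, a good threshold has to be learned. Akbari Nodehi, Moradi, and Maddah-Ali gave an explore-then-commit algorithm in~\cite{Unknown}. In~\cite{LfA} they obtained cumulative regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension. Both works face the obstacle that the error cannot be observed, and both overcome it in the same way. A rational adversary causes the largest error compatible with its acceptance probability, so the error can be read off a known curve.

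This inference needs more than rationality. It needs the \emph{same} preferences in every round. In an open system the adversarial node changes from task to task, and it is sometimes honest or merely faulty. The pair of acceptance rate and error then lies below the curve by an unknown amount. We therefore ask: \emph{can the DC measure its error from the reports, without knowing why the adversary acts as it does?}

The difference of the reports is the adversary's noise blurred by the honest noise, so the question looks like a deconvolution problem. As such it is a hard one. The characteristic function of a bounded noise can decay faster than every power and can have real zeros of any multiplicity. The effect of such zeros on density deconvolution is studied in~\cite{BG,GK}. The question is also related to unbiased risk estimation, which Stein~\cite{Stein} developed for Gaussian noise. Averkamp and Houdr\'e~\cite{AH} and Raphan and Simoncelli~\cite{RS} treat infinitely divisible and other particular noise laws by dividing by the characteristic function. We know of no earlier result that controls this division for all bounded densities of compact support.

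Our main observation is that the error involves the characteristic function $F$ of the honest noise only through $F$, $F'$ and $F''$. If $G$ is the Fourier transform of a change in the adversary's behavior, the DC sees $GF$ and needs to control $GF'$ and $GF''$. The ratios $F'/F$ and $F''/F$ are large where zeros of $F$ cluster. These points are also zeros of $GF$, and they force $GF$ to be small there. The second effect outweighs the first, whatever the arrangement of the zeros.

We make four contributions. First, we prove that an exactly unbiased estimate of the accepted squared error exists against all adversaries of bounded range, with no smoothness assumption on the honest noise. Second, we give an estimate with accuracy $n^{-1/4}$ against unrestricted adversaries. Third, we use these estimates in the zooming algorithm~\cite{KSU}, and recover the regret exponent of~\cite{LfA} for bounded range without assuming rationality. Finally, we prove matching lower bounds, and we show that acceptance feedback alone cannot give sublinear regret.

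Section~\ref{sec:form} describes the model, and Section~\ref{sec:prelim} collects the analytic tools. Section~\ref{sec:main} states the results, whose proofs occupy Sections~\ref{sec:p1}--\ref{sec:p3}. Section~\ref{sec:example} works out an example in which acceptance feedback fails. The appendix treats vector-valued reports.

\section{Problem Formulation}
\label{sec:form}

We use the two-node model of~\cite{LfA}, with the honest noise level scaled to $\Delta=1$. The reports are $\mathbf y_h=\mathbf u+\nh$ and $\mathbf y_a=\mathbf u+\na$, where $\mathbf u\sim\mathrm{Unif}[-M,M]$ and $\mathbf u,\nh,\na$ are independent. The honest noise has a known symmetric density $f$ on $[-1,1]$ with $f\le K$. The law of $\na$ may have atoms.

The DC receives the two reports without their labels, so it knows the \emph{disagreement}
\[
\mathbf d\triangleq|\mathbf y_a-\mathbf y_h|=|\na-\nh|.
\]
It commits to $\eta\in\LDC=[\eta_{\min},\eta_{\max}]$, where $\eta_{\min}\ge2$, and accepts when $\mathbf d\le\eta$. It then outputs the midpoint $\hat{\mathbf u}$ of the reports, as in~\cite{Vector,Dep}. The formulation in~\cite{LfA} uses the minimum mean squared error estimator, which depends on the unknown law of $\na$. The error curves of the two estimators agree as $M\to\infty$~\cite{GoC}.

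For $z\in\R$, define
\begin{align*}
A_\eta(z)&\triangleq\Pr(|z-\nh|\le\eta),\\
H_\eta(z)&\triangleq\E\big[\tfrac14(z+\nh)^2\,\mathbf 1\{|z-\nh|\le\eta\}\big].
\end{align*}
These are the acceptance probability and the expected \emph{accepted squared error} when $\na=z$.

The adversary is an arbitrary unknown \emph{response map} $\eta\mapsto g_\eta$. Whenever the DC commits to $\eta$, the noise $\na$ is drawn afresh from the law $g_\eta$. Put
\[
\alpha(\eta)\triangleq\int A_\eta\,dg_\eta,\qquad h(\eta)\triangleq\int H_\eta\,dg_\eta,
\]
and assume $\alpha(\eta)>0$. The mean squared error given acceptance is $m(\eta)=h(\eta)/\alpha(\eta)$, and the DC's utility is
\[
\Ut(\eta)\triangleq\QDC(m(\eta),\alpha(\eta)).
\]
The response map has \emph{range} $B\in[3,\infty]$ if $|\na|\le B$ almost surely under every $g_\eta$. The DC knows $B$.

The main example is a \emph{population}. In each round a new adversary is drawn from a fixed distribution, and it best responds according to its own utility $\QAD(m,\alpha)$, strictly increasing in both arguments. Then $g_\eta$ is the mixture of the best responses, and $\alpha(\eta)$ and $m(\eta)$ are the long-run acceptance rate and error at $\eta$. Every population has range $\eta_{\max}+1$. Indeed, noise outside $[-\eta-1,\eta+1]$ is always rejected, and conditioning it away raises $\alpha$ without changing $m$. The setting of~\cite{LfA} is a population with one type.

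A policy $\pi$ chooses $\eta_t$ from the past thresholds and reports. With $\Ut^*\triangleq\sup_{\LDC}\Ut$ and $\Gamma(\eta)\triangleq\Ut^*-\Ut(\eta)$, its regret is
\[
\Reg_T(\pi)\triangleq\E\sum_{t=1}^T\Gamma(\eta_t).
\]

\section{Preliminaries}
\label{sec:prelim}

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$ and $\eta_{\max}$. The Fourier transform of a measure is $\widehat\mu(\zeta)=\int e^{i\zeta x}d\mu(x)$. Norms are taken on the real line, and zeros are counted with multiplicity.

Let $F=\widehat f$. If $x=z-\nh$, then $(z+\nh)/2=x/2+\nh$. Let $w_0,w_1,w_2$ equal $x^2/4$, $x$ and $1$ on $[-\eta,\eta]$, and zero elsewhere. Expanding the square gives
\begin{equation}
H_\eta=\sum_{k=0}^2w_k*(x^kf),\quad
\widehat H_\eta=\sum_{k=0}^2(-i)^k\widehat w_kF^{(k)}.
\label{eq:H}
\end{equation}
Each $w_k$ has compact support and bounded variation, so for real $\xi$,
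\begin{equation}
|\widehat H_\eta(\xi)|\le\frac{C}{1+|\xi|}\sum_{k=0}^2|F^{(k)}(\xi)|.
\label{eq:Hhat}
\end{equation}
The function $H_\eta$ is even. It is a sum of convolutions of $L^2$ functions, so it is continuous and $\widehat H_\eta\in L^1$.

We use three classical facts. First, if $P$ is the transform of a complex measure on $[-\tau,\tau]$, then~\cite[Ch.~6]{Boas}
\begin{equation}
|P(\zeta)|\le\|P\|_\infty e^{\tau|\operatorname{Im}\zeta|}.
\label{eq:PL}
\end{equation}
Second, let $E$ be entire with $E(\zeta_0)\neq0$, and let $|E|\le e^t|E(\zeta_0)|$ on a disc centered at $\zeta_0$. By Jensen's formula, $E$ has at most $t/\ln2$ zeros in the concentric disc of half the radius. The third fact is Landau's lemma on the logarithmic derivative, which we need in the following form.

\begin{lemma}
\label{lem:landau}
Let $E$ be entire with $E(\zeta_0)\ne0$, and let $|E(\zeta)|\le e^t|E(\zeta_0)|$ for $|\zeta-\zeta_0|\le8r$, where $t>1$. Let $\zeta_1,\zeta_2,\ldots$ be the zeros of $E$ within distance $4r$ of $\zeta_0$. There are at most $t/\ln 2$ of them, and for $|\zeta-\zeta_0|\le r$ and $k=1,2$,
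\[
\Big|\frac{E^{(k)}(\zeta)}{E(\zeta)}\Big|\le C\Big(\frac tr+\sum_{j\ge1}\frac1{|\zeta-\zeta_j|}\Big)^k,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Lemma~$\alpha$ of~\cite[\S3.9]{Tit} states that the analytic function $\varphi=E'/E-\sum_j(\zeta-\zeta_j)^{-1}$ satisfies $|\varphi|\le Ct/r$ for $|\zeta-\zeta_0|\le2r$. Cauchy's estimate gives $|\varphi'|\le Ct/r^2\le C(t/r)^2$ on the disc of radius $r$. Now use $E''/E=(E'/E)^2+(E'/E)'$.
\end{proof}

\section{Main Results}
\label{sec:main}

The first theorem says that the DC can audit its own error.

\begin{theorem}
\label{thm:audit}
Let $\eta\in\LDC$.

(a) For every finite $B\ge3$, there is an even function $\psi_\eta$ such that, for all $|z|\le B$,
\begin{align*}
\E\,\psi_\eta(z-\nh)&=H_\eta(z),\\
\E\,\psi_\eta(z-\nh)^2&\le CB^2\ln^6B.
\end{align*}

(b) For every $\delta>0$, there is an even function $\psi_{\eta,\delta}$ with $\|\psi_{\eta,\delta}\|_\infty\le C/\delta$ such that, for all $z\in\R$,
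\[
|\E\,\psi_{\eta,\delta}(z-\nh)-H_\eta(z)|\le C\delta.
\]
\end{theorem}

Since these functions are even, the DC can evaluate them at $\mathbf d$. Averaging over $n$ rounds estimates $h(\eta)$ with root mean squared error at most
\begin{equation}
C\min\big\{B\ln^3B/\sqrt n,\ n^{-1/4}\big\}.
\label{eq:rate}
\end{equation}
The constant depends on $f$ only through its upper bound $K$.

Part (a) holds for each $z$ separately, so it also applies to an adversary of range $B$ that adapts to the history and to $\mathbf u$. The terms $\psi_\eta(\mathbf d_t)-(\hat{\mathbf u}_t-\mathbf u_t)^2\mathbf 1\{\mathbf d_t\le\eta\}$ are then martingale differences. Hence the DC knows its realized total squared error over $T$ rounds to within $O(\sqrt T)$ in root mean square.

The proof uses the weights $w_k$ only through \eqref{eq:Hhat}. It therefore also gives a Stein-type theorem outside the game. If $\mathbf y=z+\nh$ with $|z|\le B$, every estimator $e(\mathbf y)$ of locally bounded variation has an unbiased risk estimate of bounded variance. To see this, expand $(e(\mathbf y)-\mathbf y+\nh)^2$ in powers of $\nh$ and restrict the coefficients to $[-B-1,B+1]$.

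\begin{example}
\label{ex:uniform}
In general $\psi_\eta$ is obtained by duality, but for uniform noise it is explicit. There $H_\eta$ is Lipschitz with compact support, so
\[
\psi(x)=-2\sum_{j\ge0}H_\eta'(x+1+2j)
\]
is bounded. The integral $\frac12\int_{z-1}^{z+1}\psi$ telescopes to $H_\eta(z)$ for every real $z$. We take $\psi_\eta$ to be the even part of $\psi$.
\end{example}

For the regret bound we make the following assumptions.

\noindent\textbf{A1.} $\Ut$ takes values in $[0,1]$.

\noindent\textbf{A2.} $\Ut$ is $1$-Lipschitz for a known metric $\mathcal D$, in which $\LDC$ has diameter at most $1$.

\noindent\textbf{A3.} $\Ut(\eta)=\Phi(h(\eta),\alpha(\eta))$ for a known $\ell$-Lipschitz function $\Phi:\R^2\to\R$, where $\ell\ge1$.

\noindent\textbf{A4.} There are $C_z\ge1$ and $d_z\ge0$ such that, for each $r\in(0,1]$, the set $\Lambda_r=\{\eta:r/2<\Gamma(\eta)\le r\}$ is a union of at most $C_zr^{-d_z}$ sets of diameter at most $r/8$.

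Assumptions A1, A2 and A4 are those of~\cite{LfA}. Their third assumption concerns the utility along the rational curve, and A3 takes its place. It holds for utilities that are linear in $(h,\alpha)$. It also holds, by clipping the arguments of $\QDC(h/\alpha,\alpha)$, when $\QDC$ is Lipschitz and $\alpha(\eta)$ has a known positive lower bound.

Fix a horizon $T\ge2$. For a sufficiently large $C$, set
\[
(q,\kappa)\triangleq
\begin{cases}
(2,\ C\ell^2B^2\ln^6B),&B<\infty,\\
(4,\ C\ell^4),&B=\infty,
\end{cases}
\]
and define the radius $\rho(n)\triangleq(\kappa\ln T/(n+2))^{1/q}$.

Let $b=\lceil40\ln T\rceil$. After $n$ plays of a threshold $v$, we form an estimate $\widehat\Ut(v)$ as follows. If $n<b$, it is $0$. Otherwise it is $\Phi(\hat h,\hat\alpha)$, where $\hat\alpha$ is the fraction of accepted plays. For $B<\infty$, $\hat h$ is the median of the averages of $\psi_v(\mathbf d)$ over $b$ disjoint groups of $\lfloor n/b\rfloor$ plays. For $B=\infty$, $\hat h$ is the average of $\psi_{v,\delta}(\mathbf d)$ over all $n$ plays, with $\delta=(b/n)^{1/4}$. Algorithm~\ref{alg} runs the zooming rule of~\cite{KSU} on these estimates.

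\begin{algorithm}[t]
\caption{Zooming with Audited Error}
\label{alg}
\begin{algorithmic}[1]
\State $\mathcal S\gets\emptyset$
\For{$t=1,\ldots,T$}
\If{some $\eta$ has $\mathcal D(\eta,v)>\rho(N(v))$ for all $v\in\mathcal S$}
\State Add one such $\eta$ to $\mathcal S$, with $N(\eta)=0$
\EndIf
\State Play $v\in\mathcal S$ maximizing $\widehat\Ut(v)+2\rho(N(v))$
\State Record $\mathbf d_t$, increment $N(v)$, and update $\widehat\Ut(v)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:regret}
For every response map of range $B$ that satisfies A1--A4, Algorithm~\ref{alg} has
\[
\Reg_T=O\Big((C_z\kappa\ln T)^{\frac1{d_z+q}}\,T^{1-\frac1{d_z+q}}\Big).
\]
\end{theorem}

For a Lipschitz utility on an interval, A4 always holds with $d_z=1$. The regret is then $\widetilde O(T^{2/3})$ against every population and $\widetilde O(T^{4/5})$ against unrestricted behavior. Particular noise laws can be easier: by Example~\ref{ex:uniform}, uniform noise allows $q=2$ even when $B=\infty$. In the worst case, however, the exponents cannot be improved. The hard noise is simply the sum of two uniform rounding errors.

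\begin{theorem}
\label{thm:lower}
Let $f(x)=(1-|x|)_+$, $\LDC=[\frac{17}8,\frac{19}8]$, $\QDC(m,\alpha)=\alpha(1-m/5)_+$ and $16\le B\le\infty$. There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$ and $T$.

(a) Let $M\ge n^3$ and $\eta\in\LDC$. Every estimator of $h(\eta)$ from $n$ pairs of reports has root mean squared error at least $c\min\{B/\sqrt n,n^{-1/4}\}$ for some $g_\eta$ of range $B$.

(b) Let $M\ge T^3$ and $d_z\in[0,1]$. Every policy has regret at least $cT^{1-1/(d_z+q)}$ for some response map of range $B$ that satisfies A1--A4 with $\mathcal D(\eta,\eta')=|\eta-\eta'|$, $\ell=1$ and $C_z=51$.
\end{theorem}

Part (a) matches \eqref{eq:rate} up to the factor $\ln^3B$. Taking $n\ge B^4$ shows that the factor $B^2$ in Theorem~\ref{thm:audit}(a) is necessary.

Finally, the disagreement cannot be replaced by the acceptance indicator, even when every adversary is rational.

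\begin{proposition}
\label{prop:bits}
Let the honest noise be uniform, $\LDC=[3,30]$ and $\QDC(m,\alpha)=200\alpha-m$. There are two populations, with one and two types respectively, such that every policy that uses only acceptance indicators has regret at least $T/250$ against one of them. Both satisfy A1--A4 after an affine normalization of the utility.
\end{proposition}

\section{Proof of Theorem~\ref{thm:audit}}
\label{sec:p1}

Bernstein's inequality bounds $(FG)'$ in terms of $FG$. The next lemma bounds the single terms $GF'$ and $GF''$, at a logarithmic cost. For use in the appendix, we allow a more general $F$. Write $\sinc x=(\sin x)/x$.

\begin{lemma}
\label{lem:factor}
Let $F$ be the transform of a complex measure on $[-1,1]$ of total variation at most $1$. Let $G$ be the transform of a complex measure on $[-B,B]$, where $3\le B<\infty$, and put $P=FG$. Let $\xi_0\in\R$ satisfy $F(\xi_0)\ne0$, and let $J\ge1+\ln(1/|F(\xi_0)|)$. Then $F$ has at most $CJ$ zeros $\zeta_1,\zeta_2,\ldots$ within distance $4J$ of $\xi_0$. Define
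\begin{align*}
W_J(\xi)&\triangleq1+\sum_{j\ge1}\frac1{B^{-1}+|\xi-\zeta_j|},\\
P^*(\xi)^2&\triangleq B\int|P(\xi+x)|^2\sinc^2(Bx)\,dx.
\end{align*}
For real $\xi$ with $|\xi-\xi_0|\le J-1$ and $k=1,2$,
\begin{align}
|GF^{(k)}|(\xi)&\le C\|P\|_\infty\min\{W_J(\xi),B\ln(BJ)\}^k,\label{eq:sup}\\
|GF^{(k)}|(\xi)&\le CP^*(\xi)\,(B\ln(BJ))^k.\label{eq:local}
\end{align}
The constants are absolute, and $\|P^*\|_2=\sqrt\pi\|P\|_2$.
\end{lemma}

\begin{proof}
On the disc $|\zeta-\xi_0|\le8J$ we have $|F|\le e^{8J}\le e^{9J}|F(\xi_0)|$. Lemma~\ref{lem:landau}, with $r=J$ and $t=9J$, gives the count of zeros. It also gives, for $|\zeta-\xi_0|\le J$,
\begin{equation}
|GF^{(k)}|^{1/k}(\zeta)\le C|P(\zeta)|^{1/k}\Big(1+\sum_j\frac1{|\zeta-\zeta_j|}\Big)
\label{eq:ptwise}
\end{equation}
away from the zeros of $F$.

We may assume $P\not\equiv0$. Let $\mathbb D$ be the closed disc of radius $1/B$ about $\xi$, and let $\zeta_*$ maximize $|P|$ on $\mathbb D$. By \eqref{eq:PL} with $\tau=2B$, we can write
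\[
|P(\zeta_*)|=\|P\|_\infty e^{2-s},\qquad s\ge0.
\]
The left side of \eqref{eq:ptwise} is subharmonic, so its value at $\xi$ is at most its area average over $\mathbb D$. The average of $1/|\zeta-\zeta_j|$ over $\mathbb D$ is at most $6/(B^{-1}+|\xi-\zeta_j|)$. Hence
\begin{equation}
|GF^{(k)}|(\xi)\le C\|P\|_\infty\,e^{-s}\,W_J(\xi)^k.
\label{eq:avg}
\end{equation}

Next we bound $W_J(\xi)$ in terms of $s$. Since $G$ is entire, each $\zeta_j$ is a zero of $P$. For $r\ge1/B$, the zeros within $r$ of $\xi$ lie within $2r$ of $\zeta_*$. On the disc of radius $4r$ about $\zeta_*$, \eqref{eq:PL} gives $|P|\le e^{8Br+s}|P(\zeta_*)|$. By Jensen's formula, at most $(8Br+s)/\ln2$ of the $\zeta_j$ lie within $r$ of $\xi$.

All the $\zeta_j$ lie within $5J$ of $\xi$. Assign each to the smallest radius $r=2^i/B$, $i\ge0$, that reaches it. It then contributes at most $2/r$ to $W_J(\xi)$. Only $O(\ln(BJ))$ radii occur, so
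\[
W_J(\xi)\le1+C\sum_r(B+s/r)\le CB(\ln(BJ)+s).
\]
Since $e^{-s}(1+s)^k$ is bounded, \eqref{eq:avg} gives both bounds in \eqref{eq:sup}.

For \eqref{eq:local}, apply \eqref{eq:sup} to $\widetilde G(\zeta)=G(\zeta)\sinc(B(\zeta-\xi))$. This is the transform of a measure on $[-2B,2B]$, and $\widetilde G(\xi)=G(\xi)$. The product $F\widetilde G$ is the transform of an $L^2$ function on $[-3B,3B]$. By Cauchy--Schwarz and Plancherel,
\[
\|F\widetilde G\|_\infty^2\le\tfrac{3B}{\pi}\|F\widetilde G\|_2^2\le P^*(\xi)^2.
\]
The formula for $\|P^*\|_2$ follows from $\int\sinc^2=\pi$.
\end{proof}

We return to $F=\widehat f$. The next lemma says that a change of behavior that is hard to see in the disagreement has little effect on the error.

\begin{lemma}
\label{lem:stable}
For every real signed measure $\mu$ on $[-B,B]$,
\[
\Big|\int H_\eta\,d\mu\Big|\le CB\ln^3B\,\big(\|\mu*f\|_1+\|\mu*f\|_2\big).
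\]
\end{lemma}

\begin{proof}
Let $G=\widehat\mu$ and $P=FG$. Then $\|P\|_\infty\le\|\mu*f\|_1$ and $\|P\|_2=\sqrt{2\pi}\|\mu*f\|_2$. Fourier inversion and \eqref{eq:Hhat} give
\[
\Big|\int H_\eta\,d\mu\Big|\le C\sum_{k=0}^2\int\frac{|GF^{(k)}|(\xi)}{1+|\xi|}\,d\xi.
\]
The term $k=0$ is at most $C\|P\|_2$. For $k=1,2$ we use Lemma~\ref{lem:factor} with $\xi_0=0$, where $F(0)=1$.

Cover $|\xi|\le B^2$ by the $O(\ln B)$ blocks $J/2\le1+|\xi|\le J$, where $J=2,4,\ldots$ and $J\le4B^2$. Both entries of the minimum in \eqref{eq:sup} are at least $1$, so on such a block
\[
|GF^{(k)}|\le C\|P\|_\infty\,B\ln(BJ)\,W_J.
\]
The sum in $W_J$ has at most $CJ$ terms, each with integral at most $2\ln(1+BJ)$ over $[-J,J]$. Each block therefore contributes at most $CB\ln^2B\,\|P\|_\infty$. Together they contribute at most $CB\ln^3B\,\|P\|_\infty$.

For $|\xi|>B^2$, use \eqref{eq:local} with $J=1+|\xi|$. By Cauchy--Schwarz, this region contributes at most
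\[
CB^2\|P^*\|_2\Big(\int_{B^2}^\infty\frac{\ln^4\xi}{\xi^2}d\xi\Big)^{1/2}\le CB\ln^2B\,\|P\|_2.\qedhere
\]
\end{proof}

\emph{Proof of part (a).} We pass from Lemma~\ref{lem:stable} to an estimator by duality, as is customary for linear functionals~\cite{DL}. Let $V=CB\ln^3B$ be the constant in that lemma, and give $L^1\oplus L^2$ the sum norm. The functional
\[
(\mu*f,\mu*f)\mapsto\int H_\eta\,d\mu
\]
is well defined on a subspace and has norm at most $V$. By the Hahn--Banach theorem, there are $\psi_1,\psi_2$ with $\|\psi_1\|_\infty\le V$ and $\|\psi_2\|_2\le V$ such that $\psi=\psi_1+\psi_2$ satisfies $\int\psi\cdot(\mu*f)=\int H_\eta\,d\mu$ for all these $\mu$.

Take $\mu$ to be the point mass at $z$. Since $f$ is symmetric, we get $\E\,\psi(z-\nh)=H_\eta(z)$ for every $|z|\le B$. Also,
\[
\E\,\psi(z-\nh)^2\le2\|\psi_1\|_\infty^2+2K\|\psi_2\|_2^2\le2(1+K)V^2.
\]
As $f$ and $H_\eta$ are even, the even part of $\psi$ has the same two properties.\hfill$\square$

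\smallskip
\emph{Proof of part (b).} The functions $F$ and $\widehat H_\eta$ are real and even on $\R$. Let $\psi_{\eta,\delta}$ be the inverse Fourier transform of $(\widehat H_\eta/F)\mathbf 1\{|F|>\delta^2\}$, and put
\[
I\triangleq\int|\widehat H_\eta|\min\{1,\delta^2/|F|\}\,d\xi.
\]
Then $\|\psi_{\eta,\delta}\|_\infty\le I/\delta^2$ and $\|\psi_{\eta,\delta}*f-H_\eta\|_\infty\le I$. It suffices to prove $I\le C\delta$.

For $j\in\mathbb Z$, let $a_j\in(0,e]$ be the maximum of $|F|$ on the disc $|\zeta-j|\le1$. Apply Lemma~\ref{lem:landau} at a point where it is attained, with $r=2$ and $t=t_j\triangleq17+\ln(1/a_j)$. Let $\mathcal Z_j$ consist of $j$ and the real parts of the zeros in that lemma, so that $|\mathcal Z_j|\le Ct_j$. For real $\xi$ with $|\xi-j|\le\frac12$ and $k=0,1,2$, Cauchy's estimate and Lemma~\ref{lem:landau} give
\[
|F^{(k)}(\xi)|\le Ca_j,\qquad
\Big|\frac{F^{(k)}(\xi)}{F(\xi)}\Big|\le\frac{Ct_j^2}{\operatorname{dist}(\xi,\mathcal Z_j)^2}.
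\]
Since $\int_\R\min\{a,\delta^2t^2/x^2\}\,dx=4\delta t\sqrt a$, it follows that
\[
\int_{j-1/2}^{j+1/2}|F^{(k)}|\min\Big\{1,\frac{\delta^2}{|F|}\Big\}\le C\delta t_j^2\sqrt{a_j}\le C\delta a_j^{1/3}.
\]
By subharmonicity of $|F|^2$ and Plancherel,
\[
\sum_ja_j^2\le C\int_{-2}^2\int_\R|F(\xi+iy)|^2d\xi\,dy\le C\|f\|_2^2\le CK.
\]
Now \eqref{eq:Hhat} and H\"older's inequality, with exponents $6$ and $6/5$, give $I\le C\delta\sum_ja_j^{1/3}/(1+|j|)\le C\delta$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:regret}}
\label{sec:p2}

Given Theorem~\ref{thm:audit}, the argument follows the zooming analysis of~\cite{KSU}. The median of means is used as in heavy-tailed bandits~\cite{BCL,Lu}.

\begin{lemma}
\label{lem:conf}
For a fixed threshold $v$ and a fixed number $n$ of plays, $|\widehat\Ut(v)-\Ut(v)|\le\rho(n)$ with probability at least $1-T^{-3}$.
\end{lemma}

\begin{proof}
If $n<b$, then $\rho(n)\ge1$ and the claim follows from A1. Let $n\ge b$. By Hoeffding's inequality, $|\hat\alpha-\alpha(v)|\le\sqrt{b/n}$ except with probability $2e^{-2b}$.

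Suppose $B<\infty$. By Theorem~\ref{thm:audit}(a) and Chebyshev's inequality, each group average is within $CB\ln^3B\sqrt{b/n}$ of $h(v)$ with probability at least $3/4$. The median has the same accuracy except with probability $e^{-b/8}\le T^{-5}$.

Suppose $B=\infty$. By Theorem~\ref{thm:audit}(b) and Hoeffding's inequality, except with probability $2e^{-2b}$,
\[
|\hat h-h(v)|\le C\delta+(C/\delta)\sqrt{b/n}\le C(b/n)^{1/4}.
\]
In both cases A3 and the choice of $\kappa$ finish the proof.
\end{proof}

At most $T$ thresholds are activated. Given the history up to its activation, the samples of each are i.i.d. So with probability at least $1-1/T$, the bound of Lemma~\ref{lem:conf} holds for all active thresholds at all times. The complementary event adds at most $1$ to the regret, and we work on the good event.

Since $\rho(0)\ge1$, after the activation step every $\eta$ lies within $\rho(N(v'))$ of some active $v'$. The index of $v'$ is at least $\Ut(v')+\rho(N(v'))\ge\Ut(\eta)$. The played threshold $v$ therefore has index at least $\Ut^*$, so $\Gamma(v)\le3\rho(N(v))$ just before it is played. As $\rho(n)/\rho(n+1)\le4/3$, every active $v$ satisfies at all times
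\begin{equation}
\Gamma(v)\le4\rho(N(v)).
\label{eq:gap}
\end{equation}

If $v\in\Lambda_r$ is active, \eqref{eq:gap} gives $\rho(N(v))>r/8$. Hence $N(v)\le(8/r)^q\kappa\ln T$, and every threshold activated later is farther than $r/8$ from $v$. By A4, the set $\Lambda_r$ contains at most $C_zr^{-d_z}$ active thresholds. Summing over $r=2^{-i}>r_0$ gives
\[
\Reg_T\le1+r_0T+C\,C_z\kappa\,r_0^{1-d_z-q}\ln T.
\]
The choice $r_0=(C_z\kappa\ln T/T)^{1/(d_z+q)}$ proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:p3}

We hide a change of behavior at a multiple zero of $F$. The same device gives lower bounds in density deconvolution~\cite{GK}. Here $F(\xi)=\sinc^2(\xi/2)$, so $F(2\pi)=F'(2\pi)=0$ and $F''(2\pi)=1/(2\pi^2)$. From \eqref{eq:H} and $A_\eta=w_2*f$,
\begin{equation}
\widehat A_\eta(2\pi)=0,\qquad\widehat H_\eta(2\pi)=-\frac{\sin2\pi\eta}{2\pi^3}.
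\label{eq:2pi}
\end{equation}
On $\LDC$ we have $\sin2\pi\eta\ge1/\sqrt2$, and $A_\eta,H_\eta$ vanish for $|z|\ge4$. An accepted squared error is at most $(\eta/2+1)^2<5$, so $\Ut=\alpha-h/5\in[0,1]$. Thus A1 and A3 hold with $\ell=1$.

\begin{lemma}
\label{lem:hide}
Let $L\ge16$ be an integer. There is a signed measure $\mu_L$ on $[-L,L]$ with
\[
\int A_\eta\,d\mu_L=0,\qquad\int H_\eta\,d\mu_L=-\frac{\sin2\pi\eta}{2\pi^3L},
\]
and the following property. If $g\ge\frac14\mathrm{Unif}[-L,L]$ is a probability law and $|\theta|\le\frac1{16}$, then $g'=g+\theta\mu_L$ is a probability law, and $\mathrm{KL}(g*f\,\|\,g'*f)\le C\theta^2/L^4$.
\end{lemma}

\begin{proof}
Let $\chi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with a fixed smooth even probability density on $[-\frac14,\frac14]$. Let $\mu_L$ have density $L^{-1}\chi(z/L)\cos2\pi z$. Its total mass is $\widehat\chi(2\pi L)=0$. Since $\chi(z/L)=1$ for $|z|\le4$, the two integrals follow from \eqref{eq:2pi}. Also $g'\ge\frac18\mathrm{Unif}[-L,L]$. Next,
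\[
|\mu_L*f|(y)\le\frac1L\Big|\int\chi\Big(\frac{y-x}L\Big)e^{-2\pi ix}f(x)\,dx\Big|\le\frac C{L^3},
\]
because the constant and linear terms of the Taylor expansion of $\chi$ about $y/L$ integrate to zero. The support of $\mu_L*f$ lies in $[-L+1,L-1]$, where $g'*f\ge1/(16L)$. Bounding the divergence by $\int\theta^2(\mu_L*f)^2/(g'*f)$ proves the lemma.
\end{proof}

The reports are determined by their midpoint and by $\na-\nh$, which has density $g*f$. Suppose $|\na|\le L\le T$ and $M\ge T^3$. Given the noises, the midpoint is within total variation $L/M$ of $\mathrm{Unif}[-M,M]$. Replacing the midpoints by independent uniform variables therefore changes the law of $T$ rounds by at most $1/T$ in total variation, and the regret by at most $1$. The same holds with $n$ in place of $T$. We may thus assume that the DC observes only $\na-\nh$ and independent randomness.

\smallskip
\emph{Proof of part (a).} Take $L=\lfloor\min\{B,n^{1/4}\}\rfloor$, $g=\mathrm{Unif}[-L,L]$ and $\theta=cL^2/\sqrt n$. For small $c$, Lemma~\ref{lem:hide} and Pinsker's inequality show that $n$ observations under $g$ and under $g'$ are within total variation $1/4$. The two values of $h(\eta)$ differ by at least a constant times $L/\sqrt n$. Le Cam's two-point argument gives the claim.\hfill$\square$

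\smallskip
\emph{Proof of part (b).} We place the perturbation in the usual family of bumps for continuum-armed bandits~\cite{Kle}. Let $\gamma>0$ be small and $k=\max\{2,\lfloor\gamma^{-d_z}/8\rfloor\}$, so that $k\ge\gamma^{-d_z}/16$. Choose adjacent intervals $I_1,\ldots,I_k\subset\LDC$ of length $2\gamma$, with centers $v_j$ and union $I$. Let $L=16$ if $B<\infty$, and $L=\lfloor1/(8000\gamma)\rfloor$ if $B=\infty$. In both cases $L\ge16$ and $L\gamma\le1/8000$ for small $\gamma$.

Let $g^0_\eta$ consist of $\frac14\mathrm{Unif}[-L,L]$, an atom of mass $p_\eta$ at $0$, and an atom of mass $\frac34-p_\eta$ at $4$. These three parts contribute a number in $[0,\frac14]$, $\frac{119}{120}p_\eta$, and $0$ to the utility. We can therefore choose $p_\eta$ to make the utility equal to $\frac12-\operatorname{dist}(\eta,I)$.

For $j\ge1$, put $b_j(\eta)=(\gamma-|\eta-v_j|)_+$ and
\[
g^j_\eta=g^0_\eta+\theta_j(\eta)\mu_L,\qquad\theta_j(\eta)=\frac{10\pi^3L\,b_j(\eta)}{\sin2\pi\eta}.
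\]
Here $|\theta_j|\le440L\gamma<\frac1{16}$. By Lemma~\ref{lem:hide}, the utility of $g^j$ is $\frac12-\operatorname{dist}(\eta,I)+b_j(\eta)$, which is $1$-Lipschitz.

We check A4. For $r<\gamma$, the set $\Lambda_r$ lies within $r$ of $v_j$, so $16$ intervals of length $r/8$ cover it. For $r\ge\gamma$, it lies within $r$ of $I$, so $16k\gamma/r+17$ intervals suffice. Since $k\gamma/r\le2+r^{-d_z}/8$, both counts are at most $51r^{-d_z}$.

Fix a policy, and let $N_j$ count its plays in the interior of $I_j$. Some $j$ has $\E_0N_j\le T/k\le T/2$. By the chain rule and Lemma~\ref{lem:hide}, the divergence between the laws of the history under $g^0$ and $g^j$ is at most
\[
\frac Tk\cdot\frac{C\gamma^2}{L^2}\le CT\gamma^{d_z+q}.
\]
Take $\gamma=cT^{-1/(d_z+q)}$ with $c$ small. Pinsker's inequality gives $\E_jN_j\le3T/4$. Under $g^j$, every other play costs at least $\gamma$, so the regret is at least $\gamma T/4$.\hfill$\square$

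\section{Numerical Example}
\label{sec:example}

We prove Proposition~\ref{prop:bits} by a closed-form computation. The noise, the DC's utility and the form $\QAD=\ln m+\beta\ln\alpha$ of the adversary's utility are those of the experiment in~\cite{LfA}. We let $\beta$ vary within the population.

Write $a=\eta+2\in[5,32]$. For $p\in[0,1]$, a noise value with $|z|=\eta+1-2p$ has
\[
A_\eta(z)=p,\qquad H_\eta(z)=p\,a^2\phi(p/a),
\]
where $\phi(s)=\frac14(1-6s+\frac{28}3s^2)$. Values with $|z|<\eta-1$ are dominated by $|z|=\eta-1$. The expression for $H_\eta$ has second derivative $14p-3a<0$ in $p$. By Jensen's inequality, a best response therefore uses a single $p$, and $s=p/a$ maximizes $\ln\phi(s)+\beta\ln s$ on $(0,1/a]$.

The derivative of this objective is $(\beta-\varepsilon(s))/s$, where $\varepsilon(s)=-s\phi'(s)/\phi(s)$. We have $\varepsilon(0)=0$, and on $[0,\frac15]$,
\[
\varepsilon'(s)=\frac{6-\frac{112}3s+56s^2}{16\phi(s)^2}>0.
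\]
So for $0<\sigma\le1/32$, the type $\beta=\varepsilon(\sigma)$ chooses $p=\sigma a$ at every threshold.

Population 1 has the single type $\sigma=0.02$. Population 2 has the types $\sigma=0.01$ and $\sigma=0.03$ with equal probability. Both have $\alpha(\eta)=a/50$ for every $\eta$, so a policy that uses only acceptance indicators chooses its thresholds with the same law against both. Their errors are $c_1a^2$ and $c_2a^2$, where
\begin{align*}
c_1&=\phi(0.02)=0.22093\ldots,\\
c_2&=\tfrac14\phi(0.01)+\tfrac34\phi(0.03)=0.21413\ldots.
\end{align*}
The utilities are $4a-c_ia^2$. They are Lipschitz and $\alpha\ge0.1$, so A1--A4 hold after normalization. The gaps are $\Gamma_i=c_i(a-2/c_i)^2$, and the optimal thresholds are $7.052\ldots$ and $7.339\ldots$. Hence, at every threshold,
\[
\Gamma_1(\eta)+\Gamma_2(\eta)\ge\tfrac12c_2(0.28)^2>0.008.
\]
The two regrets add up to more than $0.008T$, which proves Proposition~\ref{prop:bits}. In particular, the algorithms of~\cite{Unknown,LfA} have linear regret against one of these populations. Algorithm~\ref{alg} has regret $\widetilde O(T^{2/3})$ against both.

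\appendices

\section{Vector-Valued Reports}

Consider the model of~\cite{Vector}. The reports lie in $\R^p$, and acceptance and error are measured in the Euclidean norm. Let $f\le K$ be a symmetric density on the unit ball. We show that Theorem~\ref{thm:audit}(a) holds for $\|z\|\le B$, with second moment at most $C$. In this appendix $C$ may also depend on $p$ and $B$. The DC knows the difference of the reports up to sign, so it can evaluate an even $\psi_\eta$. The proof of Theorem~\ref{thm:regret} then applies with $q=2$ and $\kappa=C\ell^2$.

Expanding $\|x/2+\nh\|^2$ writes $H_\eta$ as a sum of convolutions of $x_j^kf$, for $k\le2$ and $j\le p$, with weights. Each weight is a polynomial times the indicator of a ball. By the standard decay of Bessel functions, its transform is $O((1+\|\xi\|)^{-(p+1)/2})$.

Let $\mu$ be a real signed measure on the ball of radius $B$, and put $G=\widehat\mu$ and $P=FG$. The quantity $J(\xi)=1+\ln(1/|F(\xi)|)$ is finite almost everywhere. Apply \eqref{eq:local} to the functions $\zeta\mapsto F(\xi+\zeta e_j)$ and $\zeta\mapsto G(\xi+\zeta e_j)$, with base point and evaluation point both $\zeta=0$. This gives
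\[
|G\,\partial_j^kF|(\xi)\le CP_j^*(\xi)J(\xi)^{1/2},\qquad k=1,2,
\]
where $P_j^*$ is formed along the direction $e_j$ and $\|P_j^*\|_2=\sqrt\pi\|P\|_2$. By Cauchy--Schwarz,
\[
\Big|\int H_\eta\,d\mu\Big|^2\le C\|P\|_2^2\int_{\R^p}\frac{J(\xi)\,d\xi}{(1+\|\xi\|)^{p+1}}.
\]

For a unit vector $\omega$, the function $e^{i\zeta}F(\zeta\omega)$ is analytic and bounded by $1$ in the upper half-plane. Its value at $\zeta=i$ is at least $e^{-2}$. The Poisson inequality for its log-modulus gives
\[
\int_\R\frac{J(s\omega)}{1+s^2}\,ds\le3\pi.
\]
Integrating in polar coordinates, we obtain $|\int H_\eta\,d\mu|\le C\|\mu*f\|_2$. The duality argument of Section~\ref{sec:p1} now yields an even, unbiased $\psi_\eta$ with $\|\psi_\eta\|_2\le C$. Its second moment is at most $K\|\psi_\eta\|_2^2$.

\begin{thebibliography}{99}

\bibitem{ECT} V.~Guruswami, A.~Rudra, and M.~Sudan, \emph{Essential Coding Theory}, book draft, 2022.

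\bibitem{GoC} H.~Akbari Nodehi, V.~R. Cadambe, and M.~A. Maddah-Ali, ``Game of coding: Beyond honest-majority assumptions,'' arXiv:2401.16643, 2024.

\bibitem{Sybil} H.~Akbari Nodehi, V.~R. Cadambe, and M.~A. Maddah-Ali, ``Game of coding: Sybil resistant decentralized machine learning with minimal trust assumption,'' arXiv:2410.05540, 2024.

\bibitem{Vector} H.~Akbari Nodehi, P.~Moradi, S.~Mohajer, and M.~A. Maddah-Ali, ``Game of coding for vector-valued computations,'' arXiv:2602.04810, 2026.

\bibitem{Dep} H.~Akbari Nodehi and M.~A. Maddah-Ali, ``Game of coding under computation-dependent adversarial noise,'' arXiv:2607.23318, 2026.

\bibitem{Unknown} H.~Akbari Nodehi, P.~Moradi, and M.~A. Maddah-Ali, ``Game of coding with an unknown adversary,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2502.07109.

\bibitem{LfA} H.~Akbari Nodehi, P.~Moradi, and M.~A. Maddah-Ali, ``Learning from acceptance: Cumulative regret in the game of coding,'' arXiv:2605.09754, 2026.

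\bibitem{BG} D.~Belomestny and A.~Goldenshluger, ``Density deconvolution under general assumptions on the distribution of measurement errors,'' arXiv:1907.11024, 2019.

\bibitem{GK} A.~Goldenshluger and T.~Kim, ``Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation,'' arXiv:2101.02491, 2021.

\bibitem{Stein} C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{AH} R.~Averkamp and C.~Houdr\'e, ``Stein estimation for infinitely divisible laws,'' arXiv:math/0412345, 2004.

\bibitem{RS} M.~Raphan and E.~P. Simoncelli, ``Least squares estimation without priors or supervision,'' \emph{Neural Computation}, vol.~23, 2011.

\bibitem{KSU} R.~Kleinberg, A.~Slivkins, and E.~Upfal, ``Multi-armed bandits in metric spaces,'' in \emph{Proc. ACM STOC}, 2008.

\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

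\bibitem{Tit} E.~C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press, 1986.

\bibitem{DL} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, III,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{BCL} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Lu} S.~Lu, G.~Wang, Y.~Hu, and L.~Zhang, ``Optimal algorithms for Lipschitz bandits with heavy-tailed rewards,'' in \emph{Proc. ICML}, 2019.

\bibitem{Kle} R.~Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{Proc. NIPS}, 2004.

\end{thebibliography}

\end{document}
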